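# A Short Proof of Robust and Efficient Hamiltonian Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Yu, Sun, Han and Yuan states that an $n$-qubit Hamiltonian with $s$ unknown Pauli terms can be learned from $\tilde O(sn/\epsilon^4)$ measurements, using only single-qubit operations, although the gates, preparations and measurements are noisy. We prove this guarantee with a simpler protocol, whose analysis quotes nothing beyond Hoeffding's inequality. The main step divides out the unknown noise using the hitting time of a random walk. The squared coefficients then become plain averages, and a prefix search finds them. The proof works for every support, needs no Gaussian model of the errors, and removes the $O(1/s)$ term from the failure probability.

## 1 Introduction

Hamiltonian learning asks for the interactions of a quantum system, given access to its time evolution. On a real device one may not know which interactions are present, and the operations used to probe them are faulty. Yu, Sun, Han and Yuan [1] treated both difficulties together. Their Theorem 1 recovers a sparse Hamiltonian with terms of any weight. It allows uncalibrated gate noise of constant strength and small state preparation and measurement (SPAM) errors, and neither limits the final accuracy.

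Their proof has three substantial parts. Pauli fidelities come from the benchmarking estimator of Flammia and Wallman [2]. A sparse Walsh–Hadamard transform [3] turns them into squared coefficients, using random hashing, error-correcting codes and a peeling decoder whose bin detector can fail in eight ways. The signs come from compressed sensing.

Simpler methods are known under other noise models. Flammia and O'Donnell [4] learn Pauli error rates by population recovery and a prefix search, allowing only heralded measurement failures. O'Donnell and Sharma [5] extend this to severe SPAM errors at a cost of about $\exp(n^{1/3})$. Population recovery is a subroutine in the learning algorithms of Hu et al. [6] and Ivashkov et al. [7], while Zhao [8] and Sinha [9] find the support with ancillas.

Zhou and Gong [10] give the protocol closest to ours in outline. They sample evolution times to obtain derivatives, and they avoid negative times by exchanging preparation and measurement. Without noise they need fewer measurements than we do. Their SPAM guarantee, however, assumes a local Hamiltonian and calibrated depolarizing noise.

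Xu, Liu and Chen [11] remove unknown SPAM factors with a zero-time reference, as we do. They assume noiseless single-qubit Clifford gates, and they recover the support of local Hamiltonians by reshaping and compressed sensing. Flammia, Sinha and Tong [12] cancel SPAM factors for local Lindbladians. We know of no proof other than [1] in the setting of [1].

**Contributions.** We keep the two stages of [1] and replace their contents.

| Task | In [1] | Here |
|---|---|---|
| Extract derivatives | Linear regression | The arcsine series |
| Remove noise | Two families of benchmarking sequences | Two Pauli layers and a hitting time |
| Find the terms | Hashing, codes and peeling | A prefix search |
| Find the signs | Restricted isometry and $\ell_1$ minimization | One average per term |

Flammia and Wallman already proposed a tree search over randomly sampled fidelities, as a heuristic. Their averages cost $\tilde O(\zeta^{-4})$ measurements for accuracy $\zeta$, a loss they attribute to the analysis of the bias of their ratio estimator [2, Section I A]. The theorem of [1] needs $\tilde O(\zeta^{-2})$.

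Our observation is that no ratio is needed. If zero-time experiments return signs with unknown mean $A>0$, their running sum first reaches $+1$ after $1/A$ steps on average. Multiplying by this number of steps cancels the noise.

The individual tools are known. The hitting-time identity is Wald's [13]. The prefix search goes back to Goldreich and Levin [14] and Kushilevitz and Mansour [15]. Character projection comes from randomized benchmarking [16, 2]. The arcsine series is a standard way to take the logarithm of a unitary [17, 8]. Our contribution is their combination, in particular the use of the hitting time to remove SPAM and gate noise.

**Organization.** Section 2 states the model. Section 3 describes and analyzes the two stages, Section 4 combines them, and Section 5 concludes. Appendix A matches our statement with that of [1] and is not needed for the proof.

## 2 Background

### 2.1 Problem Setting

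Label Pauli operators $P_x$ by words $x\in\mathsf P^n=\{I,X,Y,Z\}^n$. Put $\chi_a(x)=1$ if $P_a$ and $P_x$ commute, and $\chi_a(x)=-1$ otherwise. This sign is symmetric in $a,x$ and is a product over the letters. Hence, for $u,v\in\mathsf P^\ell$ and uniform $x\in\mathsf P^\ell$,
$$\mathbb E_x\,\chi_u(x)\chi_v(x)=\mathbf 1[u=v].\tag{1}$$

The unknown Hamiltonian is $H=\sum_{\alpha\in S}s_\alpha P_\alpha$. Its identity component is unobservable, so we take $I^n\notin S$. Let $\omega$ be the difference between its largest and smallest eigenvalues.

**Assumption 1.** We know $s\ge1$, $\epsilon_0>0$ and a unit time $t_0>0$ such that $|S|=s$, $|s_\alpha|\ge\sqrt{\epsilon_0}$ for all $\alpha\in S$, and $t_0\omega\le1/2$.

Let $\mathcal L=-i[H,\cdot\,]$. We can apply the evolution $\mathcal H_t=e^{t\mathcal L}$ for $t\ge0$. For a linear map $\mathcal A$ on matrices, write $\mathcal A[y,x]=2^{-n}\operatorname{Tr}(P_y\mathcal A(P_x))$. The matrix of $\mathcal L$ is real and antisymmetric, so
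$$\mathcal H_{-t}[y,x]=\mathcal H_t[x,y].\tag{2}$$
In particular, the *Pauli fidelity* $f_x(t)=\mathcal H_t[x,x]\in[-1,1]$ is even in $t$.

Expanding the commutator gives
$$\mathcal L(P_x)=\sum_{\alpha\in S:\ \chi_\alpha(x)=-1}2s_\alpha\,(-iP_\alpha P_x).\tag{3}$$
Up to sign, the operators $-iP_\alpha P_x$ in this sum are distinct Pauli operators. By antisymmetry, the *second-order fidelity* is therefore
$$f^{(2)}_x:=\tfrac12\mathcal L^2[x,x]=-\tfrac12\sum_y\mathcal L[y,x]^2=\sum_{\alpha\in S}s_\alpha^2\,(\chi_\alpha(x)-1).\tag{4}$$

We use Hoeffding's inequality [18] in the following form. The average of $R$ independent variables in $[-L,L]$ exceeds its mean by $d>0$ or more with probability at most $e^{-Rd^2/(2L^2)}$. The same bound holds for the lower tail.

### 2.2 Noise Models

Different runs of the device are independent. The learner does not know the noise.

**Assumption 2 (gates).** The Pauli layer $\mathcal P_a(\rho)=P_a\rho P_a$ is implemented as $\tilde{\mathcal P}_a=\Lambda\circ\mathcal P_a$, where $\Lambda$ is a fixed Pauli channel with $\|\Lambda-\mathcal I\|\le1/3$. Thus $\Lambda(P_x)=\lambda_xP_x$ with $\lambda_x\ge2/3$.

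A product $\rho$ of single-qubit Pauli eigenstates is prepared as a fixed state $\tilde\rho$. A measurement of $P_y$ returns $\pm1$, with mean given by a fixed observable $\tilde M_y$. For each $x$, fix such a product state $\rho_x$ with $P_x\rho_x=\rho_x$.

**Assumption 3 (SPAM).**

(a) For the states, measurements and times used in Stage 2,
$$\bigl|\operatorname{Tr}(\tilde M_y\mathcal H_t(\tilde\rho))-\operatorname{Tr}(P_y\mathcal H_t(\rho))\bigr|\le\tau,\qquad\text{where }\tau\le t_0\sqrt{\epsilon_0}/6.$$

(b) For every $x$, with $a$ uniform in $\mathsf P^n$,
$$\mathbb E_a\,\chi_a(x)\operatorname{Tr}\bigl(\tilde M_x\tilde{\mathcal P}_a(\tilde\rho_x)\bigr)\ge1/2.$$

Part (a) is the SPAM assumption of [1], with a tolerance larger by a factor of order $\sqrt s$. Part (b) says that a signal whose ideal value is $1$ remains visible. It is the stability hypothesis of the estimator that [1] imports from [2], and the proof in [1] also needs it (see Appendix A).

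## 3 Protocol Overview

The protocol has two stages.

- Stage 1 samples second-order fidelities and uses (4) to find $S$ and the squares $s_\alpha^2$.
- Stage 2 reads the sign of each $s_\alpha$ from one entry of $\mathcal L$, using (3).

In this section we choose units with $t_0=1$. That is, we replace $H$ by $t_0H$ and $\epsilon_0$ by $t_0^2\epsilon_0$. Then $\omega\le1/2$, and since $H$ is traceless,
$$s\epsilon_0\le 2^{-n}\operatorname{Tr}H^2\le\omega^2\le1/4.\tag{5}$$

Both stages obtain a derivative by evolving for a random time.

**Lemma 1.** Let $r\in\{1,2\}$ and let $K\ge r$ be an integer. One can sample, without knowing $H$, an integer $J\in[-K,K]$ and a weight $\sigma\in[-3,3]$ such that, for all $x,y$,
$$\bigl|\mathbb E\bigl[\sigma\,\mathcal H_J[y,x]\bigr]-\mathcal L^r[y,x]\bigr|\le3\omega^{K+1}.$$

*Proof.* Write $(\arcsin z)^r=\sum_kc_kz^k$ on $[-1,1]$. The arcsine series is odd with nonnegative coefficients. So $c_k\ge0$, $c_k=0$ unless $k-r$ is even, and $\sum_kc_k=(\pi/2)^r<3$.

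Let $C=\sum_{k\le K}c_k$. Draw $k\le K$ with probability $c_k/C$, draw $k$ independent fair signs $b_1,\dots,b_k$, and set
$$J=b_1+\dots+b_k,\qquad \sigma=C\,i^{\,r-k}\,b_1\cdots b_k\in\{\pm C\}.$$
A fair sign $b$ satisfies $\mathbb E[be^{i\theta b}]=i\sin\theta$. Hence
$$\mathbb E[\sigma e^{i\theta J}]=i^r\sum_{k\le K}c_k\sin^k\theta .$$
For $|\theta|\le\omega$, the untruncated series gives $(i\theta)^r$, and the omitted terms total at most $3\omega^{K+1}$.

The map $\mathcal L$ has an orthonormal eigenbasis with eigenvalues $i\theta$, where each $\theta$ is a difference of two eigenvalues of $H$. Thus $\mathbb E[\sigma\mathcal H_J]-\mathcal L^r$ has operator norm at most $3\omega^{K+1}$, which bounds every entry. ∎

### 3.1 Stage 1. Absolute value estimation

Fix an accuracy $0<\zeta\le\epsilon_0/3$ and a failure probability $0<\delta\le1/2$.

#### 3.1.1 Pauli fidelity estimation

This stage uses one kind of experiment, called $\mathrm{Shot}(x,t)$. Draw independent uniform $a,a'\in\mathsf P^n$. Prepare $\tilde\rho_x$, apply $\tilde{\mathcal P}_a$, evolve for time $t$, apply $\tilde{\mathcal P}_{a'}$, and measure $P_x$. Return the outcome multiplied by $\chi_a(x)\chi_{a'}(x)$.

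**Lemma 2.** $\mathrm{Shot}(x,t)$ returns $\pm1$ with mean $A_xf_x(t)$, where $A_x\ge1/3$ does not depend on $t$.

*Proof.* Since $\mathcal P_a(P_y)=\chi_a(y)P_y$, equation (1) shows that $\Pi_x=\mathbb E_a\,\chi_a(x)\mathcal P_a$ is the orthogonal projection onto the span of $P_x$. So $\mathbb E_a\,\chi_a(x)\tilde{\mathcal P}_a=\lambda_x\Pi_x$ and $\Pi_x\mathcal H_t\Pi_x=f_x(t)\Pi_x$. The mean is therefore
$$f_x(t)\cdot\lambda_x\cdot\operatorname{Tr}\bigl(\tilde M_x\,\lambda_x\Pi_x(\tilde\rho_x)\bigr).$$
The second factor is at least $2/3$ by Assumption 2. The third is at least $1/2$ by Assumption 3(b). ∎

Shots at time zero have mean $A_x$. The next lemma uses them to divide by $A_x$.

**Lemma 3.** Let $\xi_1,\dots,\xi_m$ be independent signs with mean $A\ge1/3$, and let $W_k=\xi_1+\dots+\xi_k$. Let $N$ be the first $k$ with $W_k=1$, or $m$ if there is none. Then
$$|A\,\mathbb EN-1|\le(m+1)e^{-m/18}.$$

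*Proof.* The event $N\ge k$ depends only on $\xi_1,\dots,\xi_{k-1}$. Therefore
$$\mathbb EW_N=\sum_{k=1}^m\mathbb E\bigl[\xi_k\mathbf 1[N\ge k]\bigr]=A\,\mathbb EN .$$
The walk has unit steps, so $W_N\ne1$ implies $W_m\le0$. By Hoeffding's inequality this has probability at most $e^{-m/18}$. In every case $|W_N-1|\le m+1$. ∎

Let $m$ be the least positive integer with $(m+1)e^{-m/18}\le\zeta/6$, so that $m=O(\log(1/\zeta))$.

> **Algorithm 1: fidelity sample $F(x)$.**
> 1. Repeat $\mathrm{Shot}(x,0)$ until the results sum to $+1$ or $m$ shots have been made. Let $N$ be the number of shots.
> 2. Independently draw $(J,\sigma)$ from Lemma 1 with $r=2$ and $K=\lceil\log_2(3/\zeta)\rceil$.
> 3. Return $F(x)=\tfrac12N\sigma\cdot\mathrm{Shot}(x,|J|)$, using a fresh shot.

**Proposition 1.** Algorithm 1 makes at most $m+1$ measurements. Its output satisfies $|F(x)|\le3m/2$ and $|\mathbb EF(x)-f^{(2)}_x|\le\zeta/2$.

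*Proof.* The first two claims are immediate. By independence, Lemma 2 and the evenness of $f_x$,
$$\mathbb EF(x)=(A_x\,\mathbb EN)\cdot\tfrac12\mathbb E[\sigma f_x(J)].$$
By Lemma 3, the first factor is within $\zeta/6$ of $1$. The second has modulus at most $3/2$, and by Lemma 1 it is within $\frac32\,2^{-K-1}\le\zeta/4$ of $f_x^{(2)}$. The total error is at most $\frac32\cdot\frac\zeta6+\frac\zeta4=\frac\zeta2$. ∎

#### 3.1.2 From Pauli fidelities to squared coefficients

For a word $u\in\mathsf P^\ell$ with $u\ne I^\ell$, let $q(u)$ be the sum of $s_\alpha^2$ over the $\alpha\in S$ that begin with $u$. Then $q(u)\ge\epsilon_0$ if there is such an $\alpha$, and $q(u)=0$ otherwise. By (1) and (4), for uniform $x\in\mathsf P^\ell$,
$$q(u)=\mathbb E_x\bigl[\chi_u(x)\,f^{(2)}_{xI^{n-\ell}}\bigr].\tag{6}$$
The distribution of $x$ does not depend on $u$, so one batch of samples serves all words of length $\ell$. Put
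$$R=\bigl\lceil18m^2\zeta^{-2}\ln\bigl(16n(s+1)/\delta\bigr)\bigr\rceil .$$

> **Algorithm 2: prefix search.** Start with $T_0=\emptyset$. For $\ell=1,\dots,n$:
> 1. Draw $R$ independent uniform words $x\in\mathsf P^\ell$, and a fresh sample $F(xI^{n-\ell})$ for each.
> 2. For each $u\ne I^\ell$ that extends a word of $T_{\ell-1}\cup\{I^{\ell-1}\}$ by one letter, let $\hat q(u)$ be the average of $\chi_u(x)F(xI^{n-\ell})$ over the batch.
> 3. Let $T_\ell$ consist of those $u$ with $\hat q(u)>\epsilon_0/2$. Abort if $|T_\ell|>s$.
>
> Return $T_n$ and the values of $\hat q$ on it.

**Proposition 2.** With probability at least $1-\delta/2$, Algorithm 2 returns $T_n=S$, and $|\hat q(\alpha)-s_\alpha^2|\le\zeta$ for all $\alpha\in S$.

*Proof.* Each round tests at most $4(s+1)$ words, and they are fixed before its batch is drawn. Condition on the earlier rounds. By (6) and Proposition 1, the mean of each $\hat q(u)$ is within $\zeta/2$ of $q(u)$. Hoeffding's inequality gives
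$$\Pr\bigl[|\hat q(u)-q(u)|>\zeta\bigr]\le2e^{-R\zeta^2/(18m^2)}\le\frac{\delta}{8n(s+1)}.$$
So, with probability at least $1-\delta/2$, every estimate made is accurate to within $\zeta\le\epsilon_0/3$.

On this event a tested word is kept exactly when $q(u)>0$. By induction, $T_\ell$ is the set of length-$\ell$ prefixes of words in $S$, excluding $I^\ell$. In particular the algorithm does not abort, and $T_n=S$. Finally, $q(\alpha)=s_\alpha^2$ for $\alpha\in S$. ∎

### 3.2 Stage 2. Sign Estimation

Given $\alpha\ne I^n$, choose a position at which its letter is not $I$. Let $x$ have, at that position, the next letter in the cycle $X\to Y\to Z\to X$, and let it have $I$ elsewhere. Then $-iP_\alpha P_x=P_y$ for a word $y\ne I^n$. For $\alpha\in S$, equation (3) gives
$$\mathcal L[y,x]=2s_\alpha.\tag{7}$$

> **Algorithm 3: sign of $s_\alpha$.** Repeat the following $R'=\lceil18\epsilon_0^{-1}\ln(2s/\delta)\rceil$ times.
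> 1. Draw $(J,\sigma)$ from Lemma 1 with $r=1$ and $K=\lceil\log_2(3/\sqrt{\epsilon_0})\rceil$.
> 2. If $J\ge0$, prepare a uniformly random $+1$ eigenstate from a product Pauli eigenbasis of $P_x$, evolve for time $J$, and measure $P_y$. If $J<0$, do the same for time $|J|$ with $x$ and $y$ exchanged.
> 3. Record $\sigma$ times the outcome.
>
> Return the sign of the average record.

**Proposition 3.** For $\alpha\in S$, Algorithm 3 returns the sign of $s_\alpha$ with probability at least $1-\delta/(2s)$.

*Proof.* For $J\ge0$, the ideal input states average to $2^{-n}(I+P_x)$, so the ideal outcome has mean $\mathcal H_J[y,x]$. By (2), this is also the ideal mean for $J<0$. SPAM errors change it by at most $\tau$.

By Lemma 1 and (7), the mean of a record differs from $2s_\alpha$ by at most
$$3\tau+3\omega^{K+1}\le\tfrac12\sqrt{\epsilon_0}+\tfrac12\sqrt{\epsilon_0}.$$
It therefore has the sign of $s_\alpha$ and modulus at least $\sqrt{\epsilon_0}$. The records lie in $[-3,3]$, so Hoeffding's inequality bounds the failure probability by $e^{-R'\epsilon_0/18}\le\delta/(2s)$. ∎

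## 4 Main Theorem

We now return to the original units.

> **Algorithm 4: Hamiltonian estimator.**
> 1. Run Algorithm 2 on $t_0H$ with $\zeta=\min\{\epsilon^2/\sqrt s,\ t_0^2\epsilon_0/3\}$.
> 2. Run Algorithm 3 on $t_0H$ for each $\alpha\in T_n$.
> 3. Output $\hat s_\alpha=\pm\sqrt{\hat q(\alpha)}/t_0$ for $\alpha\in T_n$, with the signs found. All other coefficients are zero.

**Theorem 1** (the guarantee of [1, Theorem 1]). Let Assumptions 1–3 hold, let $\epsilon>0$ and $0<\delta\le1/2$, and put
$$B=\max\Bigl\{s,\ \frac{\epsilon^4}{t_0^4\epsilon_0^2}\Bigr\}.$$
With probability at least $1-\delta$, Algorithm 4 finds the support $S$ exactly and
$$\max_{\alpha\in S}|\hat s_\alpha-s_\alpha|\le\frac{\epsilon}{t_0\sqrt[4]{s}}.$$
It makes $\tilde O(nB/\epsilon^4)$ measurements, where $\tilde O$ hides logarithmic factors. With $B=\Theta(s)$, as in the count of [1], this is $\tilde O(sn/\epsilon^4)$. The post-processing tallies the outcomes, at $O(ns)$ arithmetic operations each, and performs $O(n^2s)$ further operations.

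*Proof.* By Propositions 2 and 3 and a union bound, the following holds with probability at least $1-\delta$. The support and all $s$ signs are correct, and $|\hat q(\alpha)-t_0^2s_\alpha^2|\le\zeta$ on $S$. Since $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$ for $a,b\ge0$,
$$|\hat s_\alpha-s_\alpha|\le\frac{\sqrt\zeta}{t_0}\le\frac{\epsilon}{t_0\sqrt[4]s}.$$

There are at most $nR(m+1)+sR'$ measurements. By (5), $s\le1/(t_0^2\epsilon_0)\le1/\zeta$, so $sR'=O(\zeta^{-2}\log(s/\delta))$. The total is
$$O\bigl(n\,\zeta^{-2}\log^3(1/\zeta)\log(ns/\delta)\bigr),$$
and $\zeta^{-2}\le9B/\epsilon^4$.

Each sample is added to at most $4(s+1)$ running sums, with signs that take $O(n)$ operations each to compute. Maintaining the lists $T_\ell$ takes $O(ns)$ operations in each of the $n$ rounds. ∎

## 5 Conclusion

The guarantee of [1] follows from character orthogonality, the arcsine series, Wald's identity and Hoeffding's inequality. The hitting time makes a nearly unbiased fidelity sample cost only logarithmically many measurements. Such samples can be averaged directly, so no sparse transform is needed. The random-support hypothesis and the $O(1/s)$ failure term served only that transform, and they disappear with it.

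## Appendix A. Correspondence with the Original Statement

**The protocol.** Theorem 1 of [1] is phrased for that paper's algorithm. We prove its guarantee for a different algorithm built from the same operations.

Some change is needed, because a linear regression on five fixed times has a bias that does not vanish with $\epsilon$. For $H=\mu Z$, the fidelity $f_X(t)=\cos2\mu t$ is strictly convex in $t^2$ at short times. The fitted slope therefore exceeds $-2\mu^2$ even with exact data. This remainder appears in Proposition 1 of [1] and is dropped in its Proposition 2.

**The Hamiltonian and the gates.** Our Assumption 1 contains A1 and A2 of [1], without the randomness of the support. Our Assumption 2 is their Assumptions 2 and 3.

Their short-time condition is $\|\mathcal H_{5t_0}-\mathcal I\|<1/4$. We read it as holding throughout $[0,5t_0]$, since otherwise $H=\pi Z/t_0$ would satisfy it and be invisible at all multiples of $t_0$. As $e^{it\omega}$ is an eigenvalue of $\mathcal H_t$, the condition gives $5t_0\omega<2\arcsin(1/8)$, which is stronger than ours.

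Their sign stage has a second short unit time $t_1$, for which we take "short" to mean $t_1\omega\le1/2$. If $t_1>t_0$, use $t_1$ as our unit time. This only improves the conclusions of Theorem 1.

**SPAM errors.** The assumption in [1] is $\tau\le c\,t_1\sqrt{\epsilon_0/s}$ at the times used by the implementation, and its sign argument needs the constant $c$ to be small. Our Assumption 3(a) permits any $c\le\sqrt s/6$.

Suppose that $\tilde{\mathcal P}_a(\tilde\rho_x)$ counts as a noisy preparation of the product eigenstate $\mathcal P_a(\rho_x)$. Then the SPAM bound at time zero makes the left side of Assumption 3(b) at least $1-\tau$, so (b) is automatic.

Under a narrower reading, (b) is a hypothesis that [1] uses without stating it. It is the stability condition of [2, Definition 3], required by the estimator of [2, Proposition 8] on which [1] relies. Any positive constant in place of $1/2$ would serve our proof.

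That estimator cannot do without stability. Take $H=\mu Z$ and perfect gates, and conjugate all states and measurements by $e^{-i\pi Z/4}$. Then (a) holds with $\tau=0$. But $\Pi_X(\tilde\rho_X)=0$, so every benchmarking sequence for $f_X$ returns a fair coin.

**Length of the evolutions.** Each of our circuits has at most two Pauli layers and one evolution, which lasts logarithmically many unit times. If every evolution must be no longer than $\max\{t_0,t_1\}$, put $t'=t_0/K'$, where $K'$ is a sufficiently large multiple of $\log(1/\zeta)$.

- Run Stage 1 with unit time $t'$ and parameter $\epsilon/K'$.
- Run Stage 2 with unit time $t'$ if $t_1\le t'$. Otherwise run it with unit time $t_1$ and $K=1$.

In the last case, the bound on $3\omega^{K+1}$ in Proposition 3 becomes $6t_1\omega^2\le\sqrt{\epsilon_0}$ in the original units. This says that the Taylor remainder of a linear fit at time $t_1$ lies below the gap, which the proof of Proposition 3 in [1] also requires. The error bound is unchanged, the constant $c$ has the same allowed range, and the number of measurements grows by a polylogarithmic factor.

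**Resource counts.** Our $B$ is the number of bins in [1, Theorem 1]. That algorithm estimates $O(nB)$ fidelities with $\tilde O(\epsilon^{-4})$ measurements each, and its stated total uses $B=\Theta(s)$. Our bound matches its cost for every $B$.

The $\mathrm{poly}(n,s)$ post-processing bound in [1] omits the tallying of outcomes. Without tallying, ours is $O(n^2s)$. With tallying, both are $\mathrm{poly}(n,s)$ whenever the number of measurements is.
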